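# Approximation thresholds in interval fractional linear programming and revenue efficiency measuring with dependent nonnegative data

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the best case optimal value of a fractional linear program in $n$ variables whose objective coefficients vary in intervals and are tied by arbitrary linear dependencies. We assume that the feasible set is a polytope, the variables and coefficients are nonnegative, and the end-points of each nonzero interval have a bounded ratio. To every dependency structure and every $r>1$ we assign an integer $K_r$, its sampling dimension. A hierarchy of linear programs attains the approximation ratio $r+\varepsilon$ in time $2^{O((K_r+1)\log^2 n)}$, up to polynomial factors. Under the nonuniform Exponential Time Hypothesis, the ratio $r-\varepsilon$ cannot be attained in time $2^{o(K_r)}$ on any sequence of structures for which $K_r$ is superlogarithmic in the encoding length. For independent copies of a fixed pattern, dropping the dependencies between different variables gives the best polynomial-time ratio unless P = NP. For the lower bound of revenue efficiency, the role of $K_r$ is played by the largest dimension of a box $[l,rl]$ in a coordinate projection of the price region. In particular, if each price is known up to a factor $\kappa$, then one linear program gives the ratio $\kappa$, and every smaller ratio is NP-hard.

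**Keywords** Fractional linear programming · Optimal value range · Dependent data · Approximation threshold · Data envelopment analysis

**Mathematics Subject Classification** 90C32 · 90C60 · 90B50 · 65G40

## 1 Introduction

The subject of this paper is the fractional linear program

$$\min\ \frac{u^Tx}{v^Tx},\quad\text{s.t. } x\in M,\tag{1}$$

where $M\subseteq\mathbb R^n_+$ is a nonempty polytope and $n\ge2$. Constant terms are modelled by fixing a variable at one. The coefficients $u,v$ vary in intervals, and they may depend on each other. We ask, for each individual structure of dependencies, how well and how fast the best optimal value can be approximated.

**State-of-the-art** The optimal value range is well understood for independent intervals (Fiedler et al. 2006; Hladík 2010). Mostafaee and Hladík (2020) allowed an interval vector $p$ of length $k$ to occur in both the numerator and the denominator. If both occurrences multiply the same variables, four linear programs give the best case. For the objective

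$$\frac{p^Tx+q_1^Ty+c}{q_2^Tx+p^Ty+d},\tag{2}$$

their formula needs $2^{k+1}$ linear programs, and they posed the problem of effective approximation. Their formula for the lower bound of revenue efficiency is likewise exponential in the number of outputs. Such bounds under incomplete price information were also studied by Kuosmanen and Post (2001, 2003), Camanho and Dyson (2005) and Fang and Li (2013).

Evaluating the maximum regret, an additive analogue of this bound, is strongly NP-hard (Averbakh and Lebedev 2005). Inapproximability of minimizing it was shown by Kasperski and Zieliński (2026). Quasi-polynomial additive schemes are known for polynomials of fixed degree over subsets of the simplex (Bernasconi et al. 2026). Results describing the approximability of every member of a large family of problems exist, conditionally, for constraint satisfaction (Raghavendra 2008) and, in a coarser form, for quadratic maximization over convex bodies (Bhattiprolu et al. 2021). We know of no such result for dependent interval data, and of no sharp approximation ratio for (2) or for revenue efficiency.

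**Notation** We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones and $e_i$ for a unit vector. Division of vectors is entrywise. The set of probability distributions on $n$ points is $\Delta_n$, and the coordinates of $\Delta_q$ are indexed by $\mathbb Z_q$. The image of a distribution $\pi$ under a map $g$ is $g(\pi)$. Polytopes are given by rational linear constraints, possibly with auxiliary variables, and $\langle M\rangle$ is the length of the description of $M$. Fixed constants are rational.

**A fractional program with dependent coefficients** A *dependency set* is a nonempty polytope $W\subseteq\mathbb R^n_+\times\mathbb R^n_+$. Each $(u,v)\in W$ gives an instance of (1). This covers repeated parameters, affine dependence on interval parameters, and linear constraints among them. Let $[\underline u,\overline u]\times[\underline v,\overline v]$ be the interval hull of $W$. We fix a constant $\Lambda\ge1$ and make two assumptions.

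(A1) We have $\overline u\le\Lambda\underline u$ and $\overline v\le\Lambda\underline v$. Moreover, $\underline u\ne0$, $\underline v\neq0$ and $\underline u+\underline v>0$.

(A2) Every $x\in M$ is *admissible*, that is, $\underline u^Tx>0$ and $\underline v^Tx>0$.

The condition $\underline u+\underline v>0$ only says that variables absent from the objective count as auxiliary.

**The problem formulation** For an admissible $x\ge 0$, define

$$\varphi_W(x):=\min_{(u,v)\in W}\frac{u^Tx}{v^Tx},\qquad\text{and put}\qquad \underline f:=\min_{x\in M}\varphi_W(x).$$

Evaluating $\varphi_W(x)$ costs one linear program (Charnes and Cooper 1962). An *$r$-approximation* of $\underline f$ is a number in $[\underline f,r\underline f]$. The optimal value of any single instance is a $\Lambda^2$-approximation. We do not discuss the worst case value, since comparing it with a given number is a linear feasibility problem by duality.

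Some lower bounds use the nonuniform version of the Exponential Time Hypothesis (cf. Impagliazzo et al. 2001). A *formula of size $N$* is a 3-CNF formula with at most $N$ variables and at most $N$ clauses.

(H) There is $c>0$ such that, for all large $N$, every Boolean circuit deciding satisfiability of formulas of size $N$ has at least $2^{cN}$ gates.

Nonuniformity enters because our lower bounds apply to arbitrary sequences of dependency sets, computable or not.

**Content** Section 2 constructs the feasible sets used in all lower bounds. Section 3 contains the main result: under (A1), (A2) and (H), the sampling dimension of $W$ determines the cost of each approximation ratio, up to logarithmic factors in the exponent. Section 4 gives the threshold between polynomiality and NP-hardness for repeated patterns, including (2) with nonnegative data. Section 5 treats revenue efficiency over any polytope of positive prices whose interval hull has a bounded ratio of end-points.

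## 2 Feasible sets with a hidden vertex

We need polytopes for which it is hard to tell whether they contain a vertex of a product of simplices or lie entirely near its centre.

**Definition 1** A possibly empty polytope $Q\subseteq(\Delta_q)^k$ is an *$\eta$-encoding* of a formula $\Phi$ if the following holds. If $\Phi$ is satisfiable, then $Q$ contains a point $(e_{a_1},\dots,e_{a_k})$. Otherwise, every $\xi=(\xi_1,\dots,\xi_k)\in Q$ satisfies

$$\frac1k\sum_{t=1}^k\|\xi_t-e/q\|_1\le\eta .$$

The next lemma is the standard probabilistic construction of a strong extractor (cf. Radhakrishnan and Ta-Shma 2000).

**Lemma 1** *Let $\Sigma$ be a finite set with $|\Sigma|\ge2$, let $\gamma\in(0,1)$, $L=\lceil4q/\gamma^2\rceil$ and $D=\lceil5\ln|\Sigma|/\gamma^2\rceil$. There are maps $g_1,\dots,g_D:\Sigma\to\mathbb Z_q$ such that each distribution $\pi$ on $\Sigma$ satisfies*

$$\frac1D\sum_{j=1}^D\|g_j(\pi)-e/q\|_1\le\gamma+2\pi(S),$$

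*where $S$ consists of the $\min\{L,|\Sigma|\}$ most likely values of $\pi$.*

*Proof* If $|\Sigma|\le L$, the claim is trivial. Otherwise choose all values $g_j(a)$ independently and uniformly. Fix an $L$-element set $T\subseteq\Sigma$ and maps $s_j:\mathbb Z_q\to\{\pm1\}$. By Hoeffding's inequality, the average of $s_j(g_j(a))$ over $j\in[D]$ and $a\in T$ exceeds its mean by more than $\gamma$ with probability at most $\exp(-\gamma^2LD/2)$. There are at most $|\Sigma|^L2^{qD}\le\exp(9\gamma^2LD/20)$ choices of $T$ and $s_1,\dots,s_D$. Hence, for some maps $g_j$, the left-hand side is at most $\gamma$ for every uniform distribution on $L$ points. By convexity, the same holds whenever no probability exceeds $1/L$.

For a general $\pi$, spread the mass $\pi(S)$ evenly over $S$. This moves $\pi$ by at most $2\pi(S)$ in the 1-norm, and afterwards no probability exceeds $1/L$. □

**Proposition 1** *Fix $\eta,\delta\in(0,1)$, and let $\Phi$ be a formula of size $N$.*

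*(i) For each fixed $q\ge2$ there is a polynomial $k_0$ such that, for $k\ge k_0(N)$, an $\eta$-encoding of $\Phi$ in $(\Delta_q)^k$ is computable in time polynomial in $k$.*

*(ii) There is $C=C(\eta,\delta)$ such that, for all $q\ge2$ and $k\ge CN$, an $\eta$-encoding of $\Phi$ in $(\Delta_q)^k$ is computable in time $2^{\delta N}(kq)^C$, given advice that depends only on $N$ and $q$.*

*In both cases the description consists of linear equations in nonnegative variables, which are all at most one on the feasible set.*

*Proof* Put $\gamma=\eta/10$ and $L=\lceil4q/\gamma^2\rceil$. In both parts we construct a polytope $\Pi$ of families $\pi=(\pi_z)_{z\in Z}$ of distributions on a set $\Sigma$. Let $S_z$ be the set associated with $\pi_z$ in Lemma 1. If $\Phi$ is satisfiable, $\Pi$ will contain a family of point masses. Otherwise, each $\pi\in\Pi$ will satisfy

$$\frac1{|Z|}\sum_{z\in Z}\pi_z(S_z)\le2\gamma.\tag{3}$$

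This suffices. List the $|Z|D$ distributions $g_j(\pi_z)$, and repeat the list cyclically up to length $k\ge|Z|D$. Let $Q$ be the image of $\Pi$ under this linear map. Point masses are mapped to point masses. Under (3), the average distance from $e/q$ is at most $5\gamma$ in the original list, and the repetition at most doubles it.

(i) The use of two-prover games here follows Bellare and Rogaway (1995). We need the hardness of label cover (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity), which reads as follows. For each $\gamma'>0$ there are an alphabet $\Sigma$ and a polynomial reduction from $\Phi$ to a bipartite graph with sides $Z,Z'$. All vertices in $Z$ have the same degree, and each edge $zz'$ carries a map $\psi_{zz'}:\Sigma\to\Sigma$. If $\Phi$ is satisfiable, some labelling $a$ satisfies $\psi_{zz'}(a_z)=a_{z'}$ on all edges. Otherwise no labelling satisfies more than a fraction $\gamma'$ of the edges.

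Take $\gamma'=\gamma/L$. Define $\Pi$ by the equations $\psi_{zz'}(\pi_z)=\pi_{z'}$, with auxiliary distributions $\pi_{z'}$. Given $\pi\in\Pi$, draw $a_z$ uniformly from $S_z$ and $a_{z'}$ from $\pi_{z'}$, all independently. The edge $zz'$ is satisfied with probability at least

$$\frac1L\sum_{a\in S_z}\pi_{z'}(\psi_{zz'}(a))\ge\frac{\pi_z(S_z)}L.$$

Averaging over the edges gives (3) for unsatisfiable $\Phi$.

(ii) Fix a finite field $\mathbb F$ with $|\mathbb F|\ge1/\gamma$ and an integer $h\ge2$ to be specified later. Split the variables of $\Phi$ into $h$ groups of size at most $\lceil N/h\rceil$. Put $\Sigma=\mathbb F^{\lceil N/h\rceil}$ and $Z=\mathbb F^h$. An element of $\Sigma$ represents an assignment to a group, a nonzero entry meaning true. We work with all linear combinations of the groups, an encoding also used by Lin (2021).

Call a family $(\pi_z)_{z\in Z}$ *consistent* if it has two properties.

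- For all $z,z'\in Z$ and $c,c'\in\mathbb F$, there is a random pair $(a,a')$ with marginals $\pi_z,\pi_{z'}$ such that $ca+c'a'$ has distribution $\pi_{cz+c'z'}$.
- For each clause, the distributions $\pi_{e_b}$ of the at most three groups $b$ meeting it have a joint distribution supported on assignments satisfying the clause.

These are linear conditions in $O(N|\Sigma|^3)$ variables. If the columns of a matrix $A$ represent a satisfying assignment, then the point masses at $Az$ form a consistent family.

Write $\operatorname{def}(\pi_z)=1-\max_a\pi_z(a)$. In a consistent family,

$$\operatorname{def}(\pi_{cz+c'z'})\le\operatorname{def}(\pi_z)+\operatorname{def}(\pi_{z'}).$$

Suppose that the vectors $z$ with $\operatorname{def}(\pi_z)<1/(3h)$ span $Z$. Then $\operatorname{def}(\pi_{e_b})<1/3$ for all $b$, and by the union bound the most likely values of the groups satisfy every clause. Therefore, if $\Phi$ is unsatisfiable, these vectors lie in a proper subspace, and every consistent family satisfies

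$$\big|\{z:\operatorname{def}(\pi_z)<1/(3h)\}\big|\le\gamma|Z|.\tag{4}$$

We now strengthen (4) to (3) by conditioning on hash values. Let $R=\lceil3hL/\gamma\rceil$. There is an explicit family $\mathcal H$ of at most $4|\Sigma|^2$ maps $\Sigma\to[R]$ such that any two distinct points collide under at most a fraction $1/R$ of them (Carter and Wegman 1979). Let $\Pi$ consist of the families that, for every $\chi\in\mathcal H$, can be written as a convex combination

$$\pi=\sum_{\sigma\in[R]^Z}\lambda_{\chi\sigma}\,\pi^{\chi\sigma}.$$

Here we require, whenever $\lambda_{\chi\sigma}>0$, that $\pi^{\chi\sigma}$ is consistent and that each $\pi_z^{\chi\sigma}$ is supported on $\chi^{-1}(\sigma_z)$. Every consistent family of point masses belongs to $\Pi$.

Multiplying the conditions on $\pi^{\chi\sigma}$ by $\lambda_{\chi\sigma}$ gives a linear description with $O(N|\Sigma|^5R^{|Z|})$ variables. We have $|\Sigma|\le|\mathbb F|^{N/h+1}$, $R=O(q)$ and $|Z|D=O(N)$. So the stated bounds hold for a sufficiently large constant $h$. The advice consists of the maps from Lemma 1.

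It remains to prove (3) for unsatisfiable $\Phi$. Draw $\chi$ uniformly from $\mathcal H$, and then $\sigma$ with probability $\lambda_{\chi\sigma}$. Call $z$ *marked* if $\sigma_z\in\chi(S_z)$. An unmarked $z$ has $\pi_z^{\chi\sigma}(S_z)=0$, whence $\pi_z(S_z)\le\Pr[z\text{ is marked}]$. Let

$$B_{\chi z}=\{b\in\Sigma:\ \chi(b)=\chi(a)\text{ for some }a\in S_z\setminus\{b\}\}.$$

If $z$ is marked, the support of $\pi_z^{\chi\sigma}$ lies in $B_{\chi z}$ except for at most one point. Hence $\operatorname{def}(\pi_z^{\chi\sigma})\le\pi_z^{\chi\sigma}(B_{\chi z})$. The expectation of the right-hand side is $\mathbb E_\chi\,\pi_z(B_{\chi z})\le L/R$. By Markov's inequality,

$$\Pr\big[z\text{ is marked and }\operatorname{def}(\pi_z^{\chi\sigma})\ge1/(3h)\big]\le 3hL/R\le\gamma.$$

Together with (4), applied to $\pi^{\chi\sigma}$, this bounds the expected fraction of marked $z$ by $2\gamma$, and (3) follows. □

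In part (ii), the number $k$ is linear in $N$ and independent of $q$, while the size is polynomial in $q$. Both features are needed in the next section, where $q$ grows with $n$.

## 3 General dependencies

In this section, $W$ is an arbitrary dependency set satisfying (A1). For a level $\theta>0$, put $w=\overline u+\theta\overline v$ and

$$W_\theta=\{(u/w,\ \theta v/w):(u,v)\in W\}.$$

Each $(\alpha,\beta)\in W_\theta$ has entries in $[0,1]$. For $\mu\in\Delta_n$ we have

$$\Lambda(\alpha+\beta)^T\mu\ge1,\qquad\varphi_W(\mu/w)=\theta\min_{(\alpha,\beta)\in W_\theta}\frac{\alpha^T\mu}{\beta^T\mu},\tag{5}$$

the latter provided $\mu/w$ is admissible. The function

$$G_\theta(\mu)=\min_{(\alpha,\beta)\in W_\theta}(\alpha-\beta)^T\mu$$

is concave and 1-Lipschitz in the 1-norm. We denote by $\operatorname{emp}(i_1,\dots,i_k)=\frac1k\sum_te_{i_t}$ the empirical distribution of a sequence, and by $\hat\mu_k$ that of $k$ independent draws from $\mu$.

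**Definition 2** For $r>1$, the *sampling dimension* $K_r(W)$ is the largest $k\ge1$ for which there are $\theta>0$ and $\mu\in\Delta_n$ such that

$$(\alpha-r\beta)^T\mu\ge0\ \ \text{for all }(\alpha,\beta)\in W_\theta,\qquad\text{and}\qquad\mathbb E\,G_\theta(\hat\mu_k)\le0.\tag{6}$$

If there is no such $k$, then $K_r(W)=0$.

The first condition says that the objective value at $\mu/w$ is at least $r\theta$ in every instance. The second says that, once this point is thinned to $k$ random variables, the coefficients can be fitted to the sample so that the value drops to about $\theta$.

The number $K_r(W)$ does not involve $M$ and is nonincreasing in $r$. It is $O(n)$ for fixed $r$ and $\Lambda$. Indeed, (5) and (6) give $G_\theta(\mu)\ge(r-1)/((r+1)\Lambda)$, whereas $\mathbb E\|\hat\mu_k-\mu\|_1\le\sqrt{n/k}$.

The following theorem shows that the sampling dimension governs the cost of approximation, with an arbitrarily small loss in the ratio.

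**Theorem 1** *Fix $\Lambda\ge1$, $r>1$ and $0<\varepsilon\le r-1$.*

*(i) Under (A1) and (A2), an $(r+\varepsilon)$-approximation of $\underline f$ can be computed, without knowledge of $K_r(W)$, in time*

$$2^{O((K_r(W)+1)\log^2n)}\operatorname{poly}(\langle W\rangle+\langle M\rangle).$$

*(ii) Let $W^{(1)},W^{(2)},\dots$ be any dependency sets satisfying (A1) and $K_r(W^{(j)})/\log\langle W^{(j)}\rangle\to\infty$. Under (H), no algorithm computes an $(r-\varepsilon)$-approximation of $\underline f$, for all $j$ and all $M$ satisfying (A2), in time*

$$2^{o(K_r(W^{(j)}))}\operatorname{poly}(\langle W^{(j)}\rangle+\langle M\rangle).$$

*Proof* (i) We use a de Finetti hierarchy with linear constraints (cf. Brandão and Harrow 2017; Berta et al. 2022). Its analysis combines the conditioning argument of Barak et al. (2011) with the coupling of Marton (1986).

Choose $\zeta\in(0,1)$ with $r(1+\zeta)^2\le r+\varepsilon$, and put $\eta=\zeta/(3\Lambda)$. Let $M_\theta$ be the cone of all vectors $(\lambda w_ix_i)_{i\in[n]}$ with $\lambda\ge0$ and $x\in M$. Its description is obtained by homogenizing that of $M$. For $\ell\ge1$, consider the linear program

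$$\begin{aligned}\omega_\ell(\theta)=\min\ &\sum_{z\in[n]^\ell}\pi(z)\,G_\theta(\operatorname{emp}(z))\\ \text{s.t. }&\pi\text{ is a permutation invariant distribution on }[n]^\ell,\\ &(\pi(z',i))_{i\in[n]}\in M_\theta\quad\text{for all }z'\in[n]^{\ell-1}.\end{aligned}\tag{7}$$

First, we claim that

$$\theta\ge(1+\zeta)\underline f\quad\Longrightarrow\quad\omega_\ell(\theta)\le-\eta.\tag{8}$$

Under the premise, there are $\mu\in M_\theta\cap\Delta_n$ and $(\alpha,\beta)\in W_\theta$ with $(1+\zeta)\alpha^T\mu\le\beta^T\mu$. By (5),

$$(\beta-\alpha)^T\mu\ge\frac{\zeta}{2+\zeta}(\alpha+\beta)^T\mu\ge\eta.$$

The product distribution $\mu^{\otimes\ell}$ is feasible in (7). By Jensen's inequality, its value is at most $G_\theta(\mu)\le-\eta$. This proves (8).

Next, suppose that $\omega_\ell(\theta)\le-\eta$, and let $(J_1,\dots,J_\ell)$ be distributed according to an optimal solution. For $j<\ell$, let $\mu^j$ be the conditional distribution of $J_\ell$ given $J_1,\dots,J_j$. By symmetry, it is also the conditional distribution of $J_{j+1}$. It is an average of values of $\mu^{\ell-1}$, so it lies in $M_\theta\cap\Delta_n$. Put $k=K_r(W)+1$ and $T=\lceil2\eta^{-2}\ln n\rceil$. We claim that

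$$\ell>Tk\quad\Longrightarrow\quad\varphi_W(\mu/w)<r\theta\ \text{ for some value $\mu$ of some }\mu^j.\tag{9}$$

The conditional entropies $H_j=H(J_\ell\mid J_1,\dots,J_j)$ are nonincreasing and lie in $[0,\ln n]$. Hence $H_j-H_{j+k}\le\eta^2/2$ for some $j\in\{0,k,\dots,(T-1)k\}$. The expected Kullback–Leibler divergence of $\mu^{j+t}$ from $\mu^j$ equals $H_j-H_{j+t}$. Pinsker's and Jensen's inequalities yield

$$\mathbb E\|\mu^{j+t}-\mu^j\|_1\le\eta,\qquad t=0,\dots,k.$$

After drawing $J_1,\dots,J_j$, generate pairs $(J_{j+t},J'_t)$ successively for $t=1,\dots,k$. Given the past, draw the $t$-th pair from a maximal coupling of $\mu^{j+t-1}$ and $\mu^j$. Then $\Pr[J_{j+t}\ne J'_t]\le\eta/2$. Given $J_1,\dots,J_j$, the variables $J'_t$ are independent with distribution $\mu^j$. We obtain

$$\mathbb E\,G_\theta(\operatorname{emp}(J'_1,\dots,J'_k))\le\mathbb E\,G_\theta(\operatorname{emp}(J_{j+1},\dots,J_{j+k}))+\eta\le\omega_\ell(\theta)+\eta\le0.$$

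The first inequality is the Lipschitz property. The second follows from symmetry and concavity, since $\operatorname{emp}(J_1,\dots,J_\ell)$ is the average of the empirical distributions of all $k$-term subsequences.

Thus some value $\mu$ of $\mu^j$ satisfies $\mathbb E\,G_\theta(\hat\mu_k)\le0$. As $k>K_r(W)$, the first condition in (6) must fail for this $\mu$. This proves (9).

The algorithm is as follows. Solve one instance, with optimal value $f_0\in[\underline f,\Lambda^2\underline f]$. Form the grid $f_0\Lambda^{-2}(1+\zeta)^i$, $i=1,2,\dots$, up to the first point that is at least $(1+\zeta)f_0$. It has a constant number of points. For $\ell=1,2,\dots$, find the least grid point $\theta$ with $\omega_\ell(\theta)\le-\eta$. By (8), it exists and $\theta\le(1+\zeta)^2\underline f$. Evaluate $\varphi_W(\mu/w)$ at all values $\mu$ of all $\mu^j$, and return the first result that is below $r\theta$.

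Each $\mu/w$ is a positive multiple of a point of $M$, so the output lies in $[\underline f,(r+\varepsilon)\underline f]$. By (9), the algorithm stops with $\ell=O(k\log n)$. Level $\ell$ takes time $n^{O(\ell)}\operatorname{poly}(\langle W\rangle+\langle M\rangle)$.

(ii) Let $W$ be a member of the sequence, let $k=K_r(W)$, and let $\theta,\mu$ satisfy (6). Let $\eta>0$ be a small constant depending on $\Lambda,r,\varepsilon$.

We first round these data. The level $\theta$ enters $(\alpha,\beta)$ only through the numbers $\overline u_i/w_i$ and $\theta\overline v_i/w_i$. They change by at most $\eta$ when $\theta$ changes by a factor of at most $1+\eta$. For some $B$ polynomial in $\langle W\rangle$, they also vary by at most $\eta$ on each of the ranges $\theta\le2^{-B}$ and $\theta\ge2^B$. So we may replace $\theta$ by a rational of polynomial length, changing each $\alpha_i$ and $\beta_i$ by at most $\eta$.

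Put $q=\lceil n/\eta\rceil$, and round $\mu$ within $\Delta_n$ to multiples of $1/q$. This changes $\mu$ by at most $\eta$ in the 1-norm. By coupling the draws, it changes $\mathbb E\,G_\theta(\hat\mu_k)$ by at most $\eta$. The rounded data satisfy

$$(\alpha-r\beta)^T\mu\ge-4r\eta\ \ \text{on }W_\theta,\qquad\mathbb E\,G_\theta(\hat\mu_k)\le3\eta.\tag{10}$$

Fix a map $\tau:\mathbb Z_q\to[n]$ sending the uniform distribution to $\mu$.

Let $C=C(\eta,\delta)$ be as in Proposition 1(ii), and put $N=\lfloor k/C\rfloor$. Given a formula $\Phi$ of size $N$, construct its $\eta$-encoding $Q\subseteq(\Delta_q)^k$. If $Q$ is empty, then $\Phi$ is unsatisfiable. Otherwise draw independent uniform shifts $c_1,\dots,c_k\in\mathbb Z_q$, and define

$$\nu_0(\xi)=\frac1k\sum_{t=1}^k\sum_{a\in\mathbb Z_q}\xi_t(a)\,e_{\tau(a+c_t)},\qquad\nu(\xi)=(1-\eta)\nu_0(\xi)+\frac\eta n\,e.$$

Let $M=\{\nu(\xi)/w:\xi\in Q\}$. Its points are positive, so (A2) holds.

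If $\Phi$ is unsatisfiable, then $\|\nu(\xi)-\mu\|_1\le3\eta$ on $Q$. By (10), we have $(\alpha-r\beta)^T\nu(\xi)\ge-7r\eta$, and (5) gives

$$\underline f\ge r\theta\,\frac{1-7\Lambda\eta}{1+7r\Lambda\eta}.$$

If $\Phi$ is satisfiable, fix $\xi=(e_{a_1},\dots,e_{a_k})\in Q$ before drawing the shifts. Then $\nu_0(\xi)$ is distributed as $\hat\mu_k$. Changing one shift changes $G_\theta(\nu_0(\xi))$ by at most $2/k$. By McDiarmid's inequality and (10), $G_\theta(\nu_0(\xi))\le4\eta$ with probability at least $1-\exp(-\eta^2k/2)$. In that event $G_\theta(\nu(\xi))\le6\eta$, and (5) gives

$$\underline f\le\theta\,\frac{1+6\Lambda\eta}{1-6\Lambda\eta}.$$

For small $\eta$, the quotient of these two bounds exceeds $r-\varepsilon$. So an algorithm as in the statement decides satisfiability of $\Phi$ with error probability tending to zero.

Along the sequence, $N\to\infty$, $k=O(N)$, and both $q$ and $\langle W\rangle$ are $2^{o(N)}$. Hardwire $W,\theta,\tau$ and the advice, and remove the randomness by the argument of Adleman (1978). We obtain circuits of size $2^{b\delta N+o(N)}$ for infinitely many $N$, where $b$ does not depend on $\delta$. For small $\delta$, this contradicts (H). □

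Consequently, every sequence of polynomial-size dependency sets satisfying (A1) has a sharp threshold, and the single hierarchy (7) attains every ratio above it.

**Corollary 1** *Let $W^{(n)}$, $n\ge2$, be dependency sets in $n$ variables, of length polynomial in $n$, satisfying (A1) with a common $\Lambda$. Put*

$$r^*=\inf\{r>1:\ K_r(W^{(n)})=O(\log^c n)\text{ for some }c\}.$$

*For each $r>r^*$, an $r$-approximation of $\underline f$ under (A2) is computable in time $2^{(\log n)^{O(1)}}\operatorname{poly}\langle M\rangle$. Under (H), this is impossible for each $r\in[1,r^*)$.*

*Proof* Choose a rational $r_1$ strictly between $r$ and $r^*$. If $r>r^*$, apply Theorem 1(i) with $r_1$. If $r<r^*$, there are $n_j\to\infty$ with $K_{r_1}(W^{(n_j)})\ge(\log n_j)^j$, and Theorem 1(ii) applies to this subsequence. □

## 4 Repeated dependencies

Dependencies are often local. Here we fix a dependency set $V$ in $h$ variables satisfying (A1), called a *pattern*, and consider $W=V^k$ with $k$ part of the input. Thus the variables form $k$ blocks whose coefficients vary independently in $V$.

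For a dependency set $W$, let $W[i]\subseteq\mathbb R^2$ be its projection to $(u_i,v_i)$, and let $W^\square$ be the product of these projections. This relaxation drops all dependencies between different variables. Its best case value is given by one linear program,

$$\underline f^\square=\min\Big\{\sum_ia_i:\ \sum_ib_i=1,\ \ (a_i,b_i)\in x_iW[i]\ \text{ for all } i,\ \ x\in\operatorname{cone}M\Big\}.$$

The worst error of the relaxation on a single block is

$$\rho(V)=\sup\big\{\varphi_V(x)/\varphi_{V^\square}(x):\ x\in\mathbb R^h_+\text{ admissible}\big\}\in[1,\Lambda^2].$$

The next theorem says that, unless P = NP, no polynomial method has a better guarantee than this relaxation.

**Theorem 2** *Let $V$ be a fixed pattern, let $W=V^k$, and assume (A2).*

*(i) We have $\underline f^\square\le\underline f\le\rho(V)\,\underline f^\square$.*

*(ii) For each $r\in[1,\rho(V))$, computing an $r$-approximation of $\underline f$ is NP-hard.*

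*Proof* (i) The first inequality follows from $W\subseteq W^\square$. For $x=(x^1,\dots,x^k)$, put $x^\circ=\sum_tx^t$. Using the same coefficients in all blocks shows that $\varphi_W(x)\le\varphi_V(x^\circ)$. By convexity, $\sum_tx^t_iV[i]=x_i^\circ V[i]$, and so

$$\varphi_{W^\square}(x)=\varphi_{V^\square}(x^\circ).\tag{11}$$

Hence $\varphi_W(x)\le\rho(V)\varphi_{W^\square}(x)$ on $M$.

(ii) By homogeneity and continuity, there is a rational admissible $\mu\in\Delta_h$ with $\varphi_V(\mu)>r\varphi_{V^\square}(\mu)$. Choose $q\ge2$ and $\tau:\mathbb Z_q\to[h]$ sending the uniform distribution to $\mu$. Let $Q\subseteq(\Delta_q)^k$ be an $\eta$-encoding of $\Phi$ from Proposition 1(i). We take $W=V^{kq}$, and let $M$ consist of the points $x$ with blocks

$$x^{tc}=\sum_{a\in\mathbb Z_q}\xi_t(a)\,e_{\tau(a+c)},\qquad t\in[k],\ c\in\mathbb Z_q,$$

where $\xi\in Q$. As before, we may suppose that $Q\ne\emptyset$. We always have $x^\circ=kq\mu$, so (A2) holds.

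If $\Phi$ is satisfiable, then some $x\in M$ has exactly one nonzero variable in each block. At this point the relaxation is exact, and (11) gives $\underline f\le\varphi_{V^\square}(\mu)$.

If $\Phi$ is unsatisfiable, the blocks of each $x\in M$ are at average distance at most $\eta$ from $\mu$. Let $(u,v)\in W$, and let $(u',v')\in V$ be the average of its blocks. Then

$$\frac{u^Tx}{kq}=u'^T\mu+O(\eta),\qquad\frac{v^Tx}{kq}=v'^T\mu+O(\eta).$$

Hence $\underline f\ge\varphi_V(\mu)-O(\eta)$, with a constant depending only on $V$ and $\mu$. For small $\eta$, an $r$-approximation separates the two cases. □

This settles the approximation problem of Mostafaee and Hladík (2020) for nonnegative data.

**Corollary 2** *Fix $\kappa>1$. Consider the objective (2) with nonnegative interval coefficients and $\overline p\le\kappa\underline p$, over a polytope of nonnegative points on which the numerator and the denominator are always positive. One linear program gives a $\kappa$-approximation of $\underline f$, and every ratio $r\in[1,\kappa)$ is NP-hard.*

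*Proof* The instance $(\underline p,\underline{q_1},\overline{q_2},\underline c,\overline d)$ has the least numerator, and its denominator is at least $1/\kappa$ times that of any other instance. For hardness, take $V=\{((p,0),(0,p)):p\in[1,\kappa]\}$. Then $\varphi_V(x)=x_1/x_2$ and $\varphi_{V^\square}(x)=x_1/(\kappa x_2)$, so $\rho(V)=\kappa$. Auxiliary variables are included in (2) with zero coefficients. □

## 5 Revenue efficiency with dependent prices

Consider decision making units whose nonnegative input and output vectors are the columns of matrices $X$ and $Y$, with $s$ outputs. Let $(x_o,y_o)$ be one of the units, with $y_o\ne0$. Its maximal revenue and its revenue efficiency at prices $p>0$ are

$$R_o(p)=\max\{p^TY\lambda:\ X\lambda\le x_o,\ e^T\lambda=1,\ \lambda\ge0\},\qquad RE_o(p)=\frac{p^Ty_o}{R_o(p)}\in(0,1].$$

A *price region* is a nonempty polytope $P\subseteq\mathbb R^s$ whose interval hull satisfies $\underline p>0$ and $\overline p\le\Lambda\underline p$. We are interested in the lower bound $\underline{RE}_o=\min_{p\in P}RE_o(p)$. This is a special case of the problem of Sect. 3. Its structure allows a geometric criterion and an algorithm that is polynomial when the relevant dimension is bounded.

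**Definition 3** For $r>1$, the *box dimension* $d_r(P)$ is the largest size of a set $I\subseteq[s]$ such that the coordinate projection $P_I$ contains a box $[l,rl]$ with $l>0$.

So $d_r(P)$ is the largest number of prices that can vary independently by the factor $r$. It is a multiplicative form of the fat-shattering dimension (cf. Rudelson and Vershynin 2006).

We need one tool from learning theory. A family of maps $[s]\to\{+,-,*\}$ *shatters* a set $I$ if it realizes every pattern in $\{+,-\}^I$. The following lemma combines classical double sampling with the disambiguation argument of Alon et al. (2021). That argument was used by Aiyer et al. (2026) to avoid a loss of scale in uniform convergence; see also Alon et al. (2026). We include the proof for completeness.

**Lemma 2** *Let $\mathcal C$ be a family of maps $[s]\to\{+,-,*\}$ that shatters no set of more than $d$ indices. Let $\mu\in\Delta_s$, $\eta\in(0,1)$ and $\eta k\ge2d\log_2^2(2k+1)+8$. Then there is $S\subseteq[s]$ with $|S|\le k$ such that each $c\in\mathcal C$ equal to $+$ on $S$ satisfies $\mu(c^{-1}(-))\le\eta$.*

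*Proof* Fix $J\subseteq[s]$ with $|J|\le2k$. For $\mathcal D\subseteq\mathcal C$, let $\operatorname{sh}(\mathcal D)\le(2k+1)^d$ be the number of subsets of $J$ that $\mathcal D$ shatters. For $i\in J$, let $\mathcal D_i^\pm$ be the subfamily with the value $\pm$ at $i$. A set shattered by either subfamily omits $i$, and a set shattered by both remains shattered by $\mathcal D$ after adding $i$. Hence $\operatorname{sh}(\mathcal D)\ge\operatorname{sh}(\mathcal D_i^+)+\operatorname{sh}(\mathcal D_i^-)$.

Given $c\in\mathcal C$, start with $\mathcal D=\mathcal C$ and scan $J$ in a fixed order. At $i$, write down the sign whose subfamily has the larger value of $\operatorname{sh}$, taking $+$ in a tie. If $c(i)$ is the opposite sign, correct the entry and pass to the subfamily of that sign. Each correction at least halves $\operatorname{sh}(\mathcal D)$, which stays positive because $c\in\mathcal D$. So there are at most $d\log_2(2k+1)$ corrections, and their positions determine the result. Thus there are at most $2^{d\log_2^2(2k+1)}$ sign vectors on $J$ such that each $c\in\mathcal C$ agrees with one of them wherever $c\ne*$.

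Suppose that no set $S$ works. Draw $i_1,\dots,i_k,i'_1,\dots,i'_k$ independently from $\mu$. Let $E$ be the event that some $c\in\mathcal C$ is $+$ at all $i_t$ and is $-$ at $i'_t$ for at least $\eta k/2$ values of $t$. For every outcome of the first sample, some $c$ is $+$ on it and has $\mu(c^{-1}(-))>\eta$. Since $\eta k\ge8$, Chebyshev's inequality gives $\Pr[E]\ge1/2$.

Now condition on the unordered pairs $\{i_t,i_t'\}$, and let $J$ be their union. A fixed sign vector on $J$ has the property defining $E$ with probability at most $2^{-\eta k/2}$, since at least $\eta k/2$ pairs must be ordered in a prescribed way. By the union bound, $\Pr[E]\le2^{-4}$, a contradiction. □

**Theorem 3** *Fix $\Lambda\ge1$, $r>1$ and $0<\varepsilon\le r-1$.*

*(i) Given a price region $P$ and an integer $d\ge\max\{1,d_r(P)\}$, a price vector $p\in P$ with $RE_o(p)\le(r+\varepsilon)\underline{RE}_o$ can be found by solving $(2s)^{O(d\log^2(2d))}$ linear programs of polynomial size.*

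*(ii) There is a polynomial $k_1$ with the following property. Given a formula $\Phi$ of size $N$, a price region $P$ and a rational box $[l,rl]\subseteq P_I$ with $|I|\ge k_1(N)$, one can construct in polynomial time units such that $\underline{RE}_o=1$ if $\Phi$ is unsatisfiable, and $\underline{RE}_o<1/(r-\varepsilon)$ otherwise.*

*(iii) Let $P^{(1)},P^{(2)},\dots$ be any price regions with $d_r(P^{(j)})/\log\langle P^{(j)}\rangle\to\infty$. Under (H), no algorithm computes an $(r-\varepsilon)$-approximation of $\underline{RE}_o$ for these regions in time $2^{o(d_r(P^{(j)}))}$ times a polynomial in the input length.*

*Proof* (i) Choose $\eta\in(0,1)$ with $r(1+\eta)/(1-\eta)\le r+\varepsilon$, and $k=O(d\log^2(2d))$ as required in Lemma 2. For each output $i$, form the grid of numbers $\underline p_i(1+\eta)^j$ in $[\underline p_i,\overline p_i]$. It has constant size. For each $S\subseteq[s]$ with $|S|\le k$ and each choice of grid points $t_i$, $i\in S$, solve

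$$\min\ p^Ty_o,\quad\text{s.t. }p\in P,\ \ p_i\ge t_i\ \ (i\in S).\tag{12}$$

If (12) is feasible, evaluate $RE_o$ at an optimal solution. Return the price vector with the least efficiency found.

Let $p^*$ attain $\underline{RE}_o$, and let the output vector $y^*=Y\lambda^*$ attain $R_o(p^*)$. Put $\mu_i=p_i^*y_i^*/R_o(p^*)$, and let $t_i$ be $p_i^*$ rounded down to the grid. With each $p\in P$ associate the map whose value at $i$ is $+$ if $p_i\ge t_i$, is $-$ if $p_i\le t_i/r$, and is $*$ otherwise.

If these maps shatter $I$, then $[t_I/r,t_I]\subseteq P_I$. Indeed, let $b$ lie in this box and let $a\in\mathbb R^I$. Take $p\in P$ with the value $+$ where $a_i\ge0$ and $-$ where $a_i<0$. Then $a^Tp_I\ge a^Tb$, so no hyperplane strictly separates $b$ from $P_I$. Thus no set of more than $d$ indices is shattered.

Let $S$ be given by Lemma 2, and let $p$ be the computed solution of (12) for this $S$ and $t$. Since $p^*$ is feasible in (12), we have $p^Ty_o\le p^{*T}y_o$. By the lemma, $p_i>t_i/r\ge p_i^*/(r(1+\eta))$ outside a set of $\mu$-measure at most $\eta$. Therefore

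$$R_o(p)\ge p^Ty^*\ge\frac{1-\eta}{r(1+\eta)}\,R_o(p^*),$$

and the bound follows.

(ii) Choose $q\ge2$ and $\eta\in(0,1)$ with $(1+\Lambda^2\eta)(1+r/q)<r/(r-\varepsilon)$. Let $Q\subseteq(\Delta_q)^k$ be an $\eta$-encoding of $\Phi$ from Proposition 1(i), where $k=k_0(N)$, and put $k_1=qk_0$. Index $kq$ outputs of $I$ by the pairs $(t,a)\in[k]\times\mathbb Z_q$. Define

$$y(\xi)_{ta}=\frac{\xi_t(a)}{l_{ta}},\qquad(y_o)_{ta}=\frac{1+\Lambda^2\eta}{q\,l_{ta}},$$

all other outputs being zero.

The variables describing $Q$ lie in $[0,1]$. After adding a slack variable and scaling, we can therefore write

$$y(Q)=\{Y'\lambda:\ A\lambda=b,\ e^T\lambda=1,\ \lambda\ge0\},\qquad Y'\ge0.$$

For each column $j$, create a unit with outputs $Y'_j$ and inputs $(A_j,-A_j)+Be$. Give the evaluated unit the inputs $x_o=(b,-b)+Be$. Here $B$ is large enough to make all inputs positive. If the evaluated unit has weight $\lambda_o$, the constraints defining $R_o$ read

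$$A\lambda=(1-\lambda_o)b,\qquad e^T\lambda=1-\lambda_o,\qquad\lambda,\lambda_o\ge0.$$

So $R_o(p)$ is the maximum of $p^Ty$ over $y\in\{y_o\}\cup y(Q)$.

Let $\Phi$ be unsatisfiable and let $p\in P$. The numbers $c_{ta}=p_{ta}/l_{ta}$ lie in $[1/\Lambda,\Lambda]$. For each $\xi\in Q$,

$$p^Ty(\xi)=\sum_{t,a}c_{ta}\xi_t(a)\le\frac1q\sum_{t,a}c_{ta}+\Lambda\eta k\le\frac{1+\Lambda^2\eta}q\sum_{t,a}c_{ta}=p^Ty_o.$$

Hence $\underline{RE}_o=1$.

Let $\Phi$ be satisfiable, and let $\xi=(e_{a_1},\dots,e_{a_k})\in Q$. Since $[l,rl]\subseteq P_I$, some $p\in P$ has $c_{ta}=r$ for $a=a_t$ and $c_{ta}=1$ otherwise. Then $p^Ty(\xi)=rk$ and $p^Ty_o\le(1+\Lambda^2\eta)(1+r/q)k$. Hence $RE_o(p)<1/(r-\varepsilon)$.

(iii) Use the construction of part (ii) with Proposition 1(ii), taking $k=\lfloor d_r(P^{(j)})/q\rfloor$ and $N=\lfloor k/C\rfloor$. The region and the box are hardwired. After shrinking the box slightly, we may suppose that $l$ has polynomial length. As in the proof of Theorem 1(ii), the assumed algorithm yields circuits of size $2^{O(\delta N)+o(N)}$, contradicting (H) for small $\delta$. □

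For independent price intervals, we obtain the exact ratio.

**Corollary 3** *Fix $\kappa>1$, and let $P=[\underline p,\overline p]$ with $\underline p>0$ and $\overline p\le\kappa\underline p$. Then $RE_o(\underline p)$ is a $\kappa$-approximation of $\underline{RE}_o$. For each $r\in[1,\kappa)$, it is NP-hard to distinguish a unit that is revenue efficient at all prices in $P$ from a unit with $\underline{RE}_o<1/r$.*

*Proof* For $p\in P$, we have $\underline p^Ty_o\le p^Ty_o$ and $R_o(\underline p)\ge R_o(p)/\kappa$. For hardness, apply Theorem 3(ii) to $P=[1,\kappa]^s$. □

**Example 1** Suppose that all prices lie in $[1,\Lambda]$ and that the outputs are ranked up to a tolerance $\kappa\in(1,\Lambda)$, that is, $p_i\le\kappa p_j$ whenever $i<j$. This region contains $[1,\kappa]^s$, so $d_\kappa(P)=s$. For $r>\kappa$, a box $[l,rl]\subseteq P_I$ must satisfy $rl_i\le\kappa l_j$ for all $i<j$ in $I$. Hence

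$$d_r(P)\le1+\frac{\log\Lambda}{\log(r/\kappa)},$$

independently of $s$. By Theorem 3, for fixed $\kappa$ and $\Lambda$,

- every ratio above $\kappa$ is attainable in polynomial time,
- every ratio in $[1,\kappa)$ is NP-hard.

The threshold is thus set by the tolerance of the ranking alone, although each individual price is known only up to the factor $\Lambda$.

## 6 Conclusion

We considered arbitrary linear dependencies among nonnegative objective coefficients whose intervals have a bounded ratio of end-points. Under (H), the sampling dimension determines the time needed for each approximation ratio, up to logarithmic factors in the exponent, and one hierarchy of linear programs serves all dependency sets. For repeated patterns, the threshold is the error of the usual relaxation. For revenue efficiency, the only obstruction is a large set of prices that vary independently.

Three limitations remain. The exponents in Theorem 1 differ by a factor $\log^2n$. The constant $\Lambda$ is fixed, so nondegenerate intervals containing zero are not covered. Finally, the hard instances of Sect. 5 have many inputs. This last feature is unavoidable unless P = NP, since with a fixed number of inputs the polytope of weights $\lambda$ has polynomially many vertices.
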